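Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A MAXIMUM PRINCIPLE FOR VARIATIONS OF ALL ORDERS AND THE EXACT NUMBER OF ITS EXCEPTIONAL INSTANTS

This note determines how far the **maximum principle** proved by V. G. Boltyanskii ⁽¹⁾ extends to the higher-order terms neglected there. His proof rests on the convexity of the cone of first-order displacements. At higher orders convexity is lost: Bianchini and Kawski ⁽²⁾ found variations that cannot be summed. We show that the effect of this loss is confined to finitely many instants.

For a time-optimal trajectory of a $C^1$ system in dimension $n\ge2$, with an arbitrary control domain, we find one multiplier and **at most $n-2$ instants** with the following property. The inequality of the maximum principle holds for the leading term, of whatever order, of every continuous family of controls that alters the optimal control only on an interval free of these instants (Theorem 2). A polynomial example shows that $n-2$ cannot be lowered, even for the variations used in ⁽¹⁾ (Theorem 3). A smooth example shows that continuous families cannot be replaced by sequences (Theorem 4).

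Consider the system

$$\dot x=f(x,u),\qquad x\in X=\mathbb R^n,\quad u\in U, \tag{1}$$

where $U$ is any topological space, and $f$ and $\partial f/\partial x$ are continuous on $X\times U$. Controls are piecewise continuous, and at each jump they are continuous from one side. Fix a control $u(t)$, $t_0\le t\le t_1$, whose trajectory $x(t)$ leads from $x_0$ to $x_1$. It is **optimal** if no control leads from $x_0$ to $x_1$ in less time.

Let $\Phi(t)$ be the transition matrix, from time $t$ to time $t_1$, of the variational equation along $x(t)$. The solutions of the adjoint equation are $\psi(t)=a\Phi(t)$, where $a=\psi(t_1)$. Put $H(x,\psi,v)=\psi\cdot f(x,v)$. We call $a\ne0$ a **multiplier** if

$$H(x(t),\psi(t),u(t))=\max_{v\in U}H(x(t),\psi(t),v)\ge0,\qquad t_0\le t\le t_1. \tag{2}$$

It is convenient to adjoin to $U$ an isolated point $*$, the **pause**, with $f(x,*)=0$, and to write

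$$g(t,v)=\Phi(t)\,[f(x(t),v)-f(x(t),u(t))],\qquad v\in U\cup\{*\}.$$

Then (2) says that $a\cdot g(t,v)\le0$ for all $t$ and $v$. The multipliers together with zero thus form a closed convex cone $P$. We denote its dimension by $q$.

Fix a closed ball $B$ containing the trajectory in its interior. For controls $w,w'$ on $[t_0,t_1]$ put

$$d(w,w')=\int_{t_0}^{t_1}\|f(\cdot,w(t))-f(\cdot,w'(t))\|_{C^1(B)}\,dt,$$

and let $e_w(t)$ denote the integrand of $d(w,u)$. By Gronwall's inequality, for small $d(w,u)$ the trajectory $x_w$ from $x_0$ stays in $B$ and depends continuously on $w$. Its **displacement** is $\Delta(w)=x_w(t_1)-x_1$.

Let $J\subset[t_0,t_1]$ be a closed interval. A **variation with support $J$** is any family of controls $u_\varepsilon$, $0\le\varepsilon\le\varepsilon_0$, that is $d$-continuous in $\varepsilon$ and satisfies $u_0=u$ and $u_\varepsilon=u$ outside $J$. The variation **violates** a vector $a$ if $\Delta(u_\varepsilon)\neq0$ for small $\varepsilon>0$ and

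$$\liminf_{\varepsilon\to0}\frac{a\cdot\Delta(u_\varepsilon)}{|\Delta(u_\varepsilon)|}>0. \tag{3}$$

When $\Delta(u_\varepsilon)=\varepsilon^m\xi+o(\varepsilon^m)$ with $\xi\ne0$, this means that $a\cdot\xi>0$. The definition covers the variations of ⁽¹⁾, in which $u$ is replaced by constants on adjacent intervals ("needles") of lengths proportional to $\varepsilon$. It also covers shifts of switching times and the classical weak variations.

**Lemma 1.** *The following estimates hold as the controls involved tend to $u$ in the distance $d$.*

*a) Let $J_1,\dots,J_k$ be fixed pairwise disjoint closed intervals, and let $w_j=u$ outside $J_j$. If $w$ equals $w_j$ on each $J_j$ and $u$ elsewhere, then*

$$\Delta(w)=\sum\Delta(w_j)+o\Big(\sum|\Delta(w_j)|\Big).$$

*b) Let $v_0,\dots,v_L\in U\cup\{*\}$ be fixed. Let $w'$ be obtained by replacing $w$ with $v_l$ on $M_l$, where the $M_l$ are pairwise disjoint finite unions of intervals whose union $M$ has length $|M|\to0$. Then*

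$$\Delta(w')=\Delta(w)+\sum_l\int_{M_l}g(t,v_l)\,dt+o(|M|)+O\Big(\int_Me_w\,dt\Big).$$

*c) For any control $w$,*

$$\Delta(w)=\int_{t_0}^{t_1} g(t,w(t))\,dt+o\Big(\int_{t_0}^{t_1}|g(t,w(t))|\,dt\Big).$$

**Proof.** Let $y,y'$ solve (1) on $[\alpha,t_1]$ with controls $w,w'$. Subtracting the equations gives

$$y'(t_1)-y(t_1)=\tilde\Phi(\alpha)\,[y'(\alpha)-y(\alpha)]+\int_\alpha^{t_1}\tilde\Phi(t)\,[f(y,w')-f(y,w)]\,dt. \tag{4}$$

Here $\tilde\Phi$ is the transition matrix of the linear equation with coefficient $\int_0^1f_x(y+\theta(y'-y),w')\,d\theta$. If $d(w',u)\to0$ and $y,y'\to x$ uniformly, this coefficient tends to $f_x(x,u)$ in $L^1$. Hence $\tilde\Phi\to\Phi$ uniformly.

Assertion c) follows from (4) applied to $x$ and $x_w$ with $\alpha=t_0$.

For b), apply (4) to $x_w$ and $x_{w'}$. The integrand vanishes outside $M$. Replacing $f(x_w,w)$ by $f(x_w,u)$ on $M$ costs $O(\int_Me_w)$. Then replacing $\tilde\Phi$ by $\Phi$ and $x_w$ by $x$ costs $o(|M|)$.

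For a), number the intervals from left to right, and let $w^j$ be the control containing the first $j$ alterations, with $w^0=u$. Let $\alpha$ be the left end of $J_j$, and put $\zeta=x_{w^{j-1}}(\alpha)-x(\alpha)$. After time $\alpha$ we have $w^j=w_j$ and $w^{j-1}=u$. So (4), applied to these two pairs, gives

$$\Delta(w^j)-\Delta(w_j)=\Phi(\alpha)\zeta+o(|\zeta|),\qquad \Delta(w^{j-1})=\Phi(\alpha)\zeta+o(|\zeta|).$$

Since $\Phi(\alpha)$ is invertible, $\Delta(w^j)=\Delta(w_j)+\Delta(w^{j-1})+o(|\Delta(w^{j-1})|)$. Induction on $j$ completes the proof. ∎

Thus variations with disjoint supports can be summed. The next lemma takes the place of the convexity lemma of ⁽¹⁾. It allows us to pass continuously from one variation to another without ever using two overlapping ones at once. Let $S$ be the unit sphere of $\mathbb R^n$.

**Lemma 2.** *Let $Z\subset S$ be a compact set lying in a linear subspace $V$ of dimension $q\ge1$. Let finitely many open sets $W_j\subset S$ and compact intervals $J_j$ be given. Suppose that each point of $Z$ belongs to $q$ sets $W_j$ whose intervals are pairwise disjoint. Then there are continuous functions $\lambda_j:S\to[0,1]$ such that $\operatorname{supp}\lambda_j\subset W_j$, $\sum\lambda_j=1$ on $Z$, and $\lambda_i\lambda_j\equiv0$ whenever $i\ne j$ and $J_i\cap J_j\neq\varnothing$.*

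**Proof.** Triangulate the $(q-1)$-dimensional sphere $S\cap V$. By the star of a simplex $\sigma$ we mean the union of the closed simplices containing $\sigma$. Call $\sigma$ relevant if its star meets $Z$. If the triangulation is fine enough, the star of each relevant simplex lies in $q$ sets $W_j$ with pairwise disjoint intervals.

For relevant $\sigma$, let $A(\sigma)$ be the set of $j$ for which $W_j$ contains the star of $\sigma$. Put $b_0(\sigma)=-\infty$. Let $b_k(\sigma)$ be the least right end of those intervals $J_j$, $j\in A(\sigma)$, that lie strictly to the right of $b_{k-1}(\sigma)$. By induction, $b_k(\sigma)$ is defined for $k\le q$ and does not exceed the right end of the $k$-th of the $q$ disjoint intervals. It increases with $k$. If $\sigma'$ is a face of $\sigma$, then $\sigma'$ is relevant and $A(\sigma')\subset A(\sigma)$. Another induction then gives $b_k(\sigma)\le b_k(\sigma')$.

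Assign to $\sigma$ an index $j(\sigma)$ attaining the minimum in the definition of $b_k(\sigma)$, where $k=q-\dim\sigma$. Let $\sigma'$ be a proper face of $\sigma$, so that $k'=q-\dim\sigma'>k$. The interval $J_{j(\sigma)}$ ends at

$$b_k(\sigma)\le b_k(\sigma')\le b_{k'-1}(\sigma'),$$

while $J_{j(\sigma')}$ lies strictly to the right of $b_{k'-1}(\sigma')$. These two intervals are therefore disjoint.

Pass to the barycentric subdivision, and let $\beta_\sigma$ be the barycentric coordinate belonging to the centre of $\sigma$. It is supported in the star of $\sigma$, and $\beta_\sigma\beta_{\sigma'}\equiv0$ unless one of the two simplices is a face of the other. Let $\lambda_j$ be the sum of the $\beta_\sigma$ over all relevant $\sigma$ with $j(\sigma)=j$. These functions have the required properties on $S\cap V$. To extend them to $S$, compose them with the nearest-point projection onto $S\cap V$ and multiply by a cutoff that equals $1$ on $S\cap V$ and is supported sufficiently near it. ∎

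**Theorem 1.** *If every multiplier is violated by $q$ variations with pairwise disjoint supports, then the control $u(t)$ is not optimal.*

The variations and their supports may depend on the multiplier. For $q=0$ there are no multipliers, and we recover the maximum principle of ⁽¹⁾.

**Proof.** The left side of (3) is a $1$-Lipschitz function of $a$, so each variation violates an open subset of $S$. By the compactness of $Z=P\cap S$, we can select finitely many variations $u^j_\varepsilon$ whose supports $J_j$ and violated sets $W_j$ satisfy the hypothesis of Lemma 2. Let $\lambda_j$ be the resulting functions; for $q=0$ take none. Write $\Delta_j(\varepsilon)=\Delta(u^j_\varepsilon)$.

The quotients in (3) are also $1$-Lipschitz in $a$, and $\operatorname{supp}\lambda_j$ is compact. Hence there is $c>0$ such that, for all sufficiently small $\varepsilon>0$,

$$a\cdot\Delta_j(\varepsilon)\ge c\,|\Delta_j(\varepsilon)|>0\qquad(a\in\operatorname{supp}\lambda_j). \tag{5}$$

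The set $Y\subset S$ on which all the $\lambda_j$ vanish is compact and disjoint from $P$. For each $a\in Y$ there is a value $v\in U\cup\{*\}$ such that $a\cdot g(t,v)>0$ on some interval. Decreasing $c$ if necessary, we obtain intervals $\Theta_1,\dots,\Theta_L$ and values $v_1,\dots,v_L$ for which the vectors

$$k_l=\int_{\Theta_l}g(t,v_l)\,dt$$

satisfy $\max_{l\ge1}a\cdot k_l>c$ on $Y$. Put also $\Theta_0=[t_0,t_1]$ and $v_0=*$, and define $k_0$ by the same formula.

Take small numbers $0<\delta\le\varepsilon$ and a large integer $N$. To each point $p=\rho a$ of the unit ball, where $a\in S$ and $0\le\rho\le1$, we attach a control in two steps.

First, for each $j$ with $\lambda_j(a)>0$, use $u^j_{\varepsilon\rho\lambda_j(a)}$ on $J_j$, and use $u$ elsewhere. By Lemma 2 these intervals are disjoint, so this defines a control $w_p$. It is $d$-continuous in $p$, because

$$f(\cdot,w_p)-f(\cdot,u)=\sum_j\big[f(\cdot,u^j_{\varepsilon\rho\lambda_j(a)})-f(\cdot,u)\big].$$

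For the same reason $d(w_p,u)\to0$ uniformly in $p$ as $\varepsilon\to0$.

Second, put $\mu_0=\delta$ and $\mu_l=\varepsilon\rho\max(a\cdot k_l-c,0)$ for $l\ge1$. Divide $[t_0,t_1]$ into $N$ equal cells. At the start of each cell place adjacent needles occupying the fractions $\mu_0,\dots,\mu_L$ of the cell. Let $M_l$ be the part of $\Theta_l$ covered by the needles numbered $l$. Replace $w_p$ by $v_l$ on $M_l$, and call the result $w_p'$. It too is $d$-continuous in $p$.

As $N\to\infty$, we have $\int_{M_l}\varphi\to\mu_l\int_{\Theta_l}\varphi$, uniformly in $p$ and in $\varphi$ from any compact subset of $L^1$. This is clear for one continuous $\varphi$, and the general case follows by approximation. For fixed $\varepsilon$ the functions $e_{w_p}$ form a compact subset of $L^1$. Parts a) and b) of Lemma 1 therefore give, for $a\in S$,

$$\Delta(w_a')=\sum_j\Delta_j(\varepsilon\lambda_j(a))+\sum_{l\ge0}\mu_lk_l+R+R',\qquad |R|\le\omega(\varepsilon)\,(Q(a)+\delta),$$

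where

$$Q(a)=\sum_j|\Delta_j(\varepsilon\lambda_j(a))|+\sum_{l\ge1}\mu_l.$$

Here $\omega(\varepsilon)$ is independent of $a,\delta,N$ and tends to zero with $\varepsilon$. For fixed $\varepsilon$ and $\delta$, the term $R'$ tends to zero uniformly in $a$ as $N\to\infty$. By (5) and the choice of the $\mu_l$,

$$a\cdot\Delta(w'_a)\ge(c-\omega(\varepsilon))\,Q(a)-(|k_0|+\omega(\varepsilon))\,\delta-|R'|.$$

Fix $\varepsilon$ with $\omega(\varepsilon)<c/2$. The function $Q$ is continuous and positive on $S$, and does not depend on $\delta$ or $N$. Choosing $\delta$ small and then $N$ large, we obtain $a\cdot\Delta(w_a')>0$ on all of $S$.

By Brouwer's theorem, $\Delta(w'_p)=0$ at some point $p$ of the ball. The control $w_p'$ leads to $x_1$ and pauses for a time at least $\delta(t_1-t_0)$. Cutting out its finitely many pauses gives a control with values in $U$ that reaches $x_1$ sooner than $u$. ∎

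**Theorem 2 (maximum principle for variations of all orders).** *Let $n\ge2$ and let $u(t)$ be optimal. Then there are a nonzero solution $\psi(t)$ of the adjoint equation satisfying (2) and a set $E\subset[t_0,t_1]$ of at most*

$$\min(q-1,\;n-2)$$

*instants such that no variation whose support misses $E$ violates $\psi(t_1)$. In particular, for every such variation and every $m>0$,*

$$\Delta(u_\varepsilon)=\varepsilon^m\xi+o(\varepsilon^m)\quad\Longrightarrow\quad\psi(t_1)\cdot\xi\le0. \tag{6}$$

*If $q=n$, one may take $E=\varnothing$.*

**Proof.** By Theorem 1, $q\ge1$ and there is a multiplier $a$ such that, among the supports of the variations violating $a$, no $q$ are pairwise disjoint.

Any finite family of these supports can be met by $q-1$ points. Indeed, take the least right end, discard the intervals containing it, and repeat. The intervals whose right ends are taken are pairwise disjoint, so there are at most $q-1$ steps. Meeting a given closed interval is a closed condition on a point of the compact space $[t_0,t_1]^{q-1}$. Hence some $q-1$ points meet all the supports. This proves the theorem for $q\le n-1$.

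If $q=n$, let $a$ be an interior point of $P$. Then $a\cdot g(t,v)\le-c|g(t,v)|$ for some $c>0$ and all $t,v$. By part c) of Lemma 1, $a\cdot\Delta(w)\le0$ for all $w$ near $u$. So no variation violates $a$. ∎

A variation whose alterations shrink to a single instant $\tau\notin E$ has, for small $\varepsilon$, a support missing $E$. Hence (6), which extends inequality (4) of ⁽¹⁾, holds for all such variations at all but $n-2$ instants at most. In the plane there are no exceptions.

The high-order principles of Krener ⁽³⁾ and Knobloch ⁽⁴⁾ obtain a common multiplier by admitting only variations that can be reproduced at neighbouring instants, and so can be moved apart and summed. Recent bracket conditions such as those of ⁽⁵⁾ also concern special variations. Bressan ⁽⁶⁾ admits very general families of controls for systems affine in the control, but allows the multiplier to depend on the family. For such systems this is essentially the case $q=1$ of (6).

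For $q>1$ the nearest analogue is the second-order theory of Agrachev and Gamkrelidze and of Arutyunov (see ⁽⁷⁾, ⁽⁸⁾). There, in smooth problems, some multiplier has a second variation whose index is bounded in terms of the corank. Theorem 2 places no restriction on the order, and requires neither reproducibility nor smoothness beyond $C^1$. We know of no earlier bound on the number of instants at which the phenomenon of ⁽²⁾ can obstruct the maximum principle. The bound just obtained is exact for all $n$ and $q$.

**Theorem 3.** *Let $2\le q\le n-1$. There is a system (1) with finite $U$ and polynomial right-hand sides that has an optimal trajectory with $\dim P=q$ and with $q-1$ instants of the following kind. At each of these instants, every multiplier is violated by a variation consisting of two adjacent needles, of lengths $\varepsilon$ and $2\varepsilon$, beginning at that instant. Consequently, whichever multiplier is chosen, the set $E$ of Theorem 2 must contain all $q-1$ instants.*

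**Proof.** First let $n=q+1$. Put $r=q-1$ and $T=r+1$. Write $x=(s,y,z)$, where $z\in\mathbb R^r$, and let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^r$. The domain $U$ consists of the numbers $0,\pm1$ and the pairs $(i,\nu)$, where $1\le i\le r$ and $\nu=\pm1$. Define

$$f(x,v)=(1,\;v/2,\;0)\qquad(v=0,\pm1),$$

$$f(x,(i,\nu))=(1+\eta G_{i\nu})\,\big(1,\;\nu,\;\nu(s-i)^3\mathbf e_i\big),$$

where

$$G_{i\nu}=\eta(s-i)^3-D_{i\nu}^2,\qquad D_{i\nu}=s-i-\nu y.$$

Choose $\eta>0$ so small that $2\eta T^3\le1/64$ and that $|\eta G_{i\nu}|\le1/2$ for $|s|,|y|\le2T$. The control $u\equiv0$ leads from $0$ to $(T,0,0)$ in time $T$. We show that it is optimal.

Let another control join these points in time $T'\le T$. Along it $1/2\le\dot s\le3/2$ and $|\dot y|\le\dot s$, so we may take $s\in[0,T]$ as the independent variable. Let $G(s)=G_{i\nu}$ where the value $(i,\nu)$ is in use, and $G(s)=0$ elsewhere. Then

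$$T'=\int_0^T\frac{ds}{1+\eta G}\ge T-\eta\int_0^TG\,ds.$$

It suffices to prove that $\int G\,ds\le0$.

Let $h_{i\nu}$ be the largest value of $s-i>0$ at which $D_{i\nu}^2\le2\eta(s-i)^3$ along the trajectory; put $h_{i\nu}=0$ if there is none. By the choice of $\eta$, if $h_{i\nu}>0$, then

$$|D_{i\nu}|\le\tfrac18\min(1,h_{i\nu})\qquad\text{at }s=i+h_{i\nu}. \tag{7}$$

For each $i$ choose the sign $\nu_i$ so that $h_{i,\nu_i}\le h_{i,-\nu_i}$, and let $h=\max_i h_{i,\nu_i}$.

Since $z_i$ returns to zero, $(s-i)^3$ has equal integrals over the two sets where $(i,1)$ and $(i,-1)$ are in use. Therefore $\int G\,ds=\int\Gamma\,ds$, where

$$\Gamma=\begin{cases}2\eta(s-i)^3-D_{i,\nu_i}^2&\text{where }(i,\nu_i)\text{ is in use},\\ -D_{i,-\nu_i}^2&\text{where }(i,-\nu_i)\text{ is in use},\\ 0&\text{elsewhere.}\end{cases}$$

The first expression can be positive only for $i<s\le i+h$. So the integral of the positive part of $\Gamma$ is at most $r\eta h^4/2$. If $h=0$, we are done.

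Otherwise take $i$ with $h_{i,\nu_i}=h$, and put $\nu=\nu_i$ and $h'=h_{i,-\nu}\ge h$. By (7),

$$\nu y(i+h)\ge\tfrac78h,\qquad \nu y(i+h')\le-\tfrac78h'.$$

The derivative of $\nu y$ with respect to $s$ equals $-1$ under the values $(j,-\nu)$, $1\le j\le r$, and is at least $-1/2$ under all other values. Hence the values $(j,-\nu)$ are in use on a subset of $I=[i+h,\,i+h']$ of measure at least $3h'/4>h/2$.

The function $D_{i,-\nu}=s-i+\nu y$ is nondecreasing, so $h\le D_{i,-\nu}\le1/8$ on $I$. On the subset just found, $\Gamma\le-h^2$ when $j=i$. When $j\ne i$, we have $|D_{j,-\nu}|=|D_{i,-\nu}+i-j|\ge7/8$, and so $\Gamma\le1/64-49/64\le-h^2$. Thus

$$\int_0^T\Gamma\,ds\le\tfrac12r\eta h^4-\tfrac12h^3<0,$$

and optimality is proved.

Along $u\equiv0$ the solutions of the adjoint equation are constant vectors $a=(a_s,a_y,a_z)$. For a multiplier, (2) gives $a_s\ge0$, and the values $v=\pm1$ give $a_y=0$. If $a_s=0$, the values $(i,\pm1)$ give $a_z=0$ as well. Hence every multiplier has $a_s>0$.

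Starting at the instant $t=i$, use the value $(i,\nu)$ for time $\varepsilon$ and then the value $-\nu$ for time $2\varepsilon$. During the first needle $y=\nu(s-i)$, so that $D_{i\nu}=0$, $\dot s=1+\eta^2(s-i)^3$ and $z_i=\nu(s-i)^4/4$. At its end $s-i=\varepsilon+\eta^2\varepsilon^4/4+o(\varepsilon^4)$. The second needle subtracts $\nu\varepsilon$ from $y$. The displacement is therefore

$$\tfrac14\varepsilon^4\,\xi_{i\nu}+o(\varepsilon^4),\qquad \xi_{i\nu}=(\eta^2,\;\nu\eta^2,\;\nu\mathbf e_i).$$

Since $a\cdot(\xi_{i,1}+\xi_{i,-1})=2\eta^2a_s>0$, one of these two variations violates $a$. This holds for every multiplier and each $i=1,\dots,r$. Theorem 2 now gives $\dim P\ge r+1$, while $a_y=0$ gives $\dim P\le r+1$.

For $n>q+1$, add $n-q-1$ coordinates, which the old control values leave fixed. For each of them add two control values that move it with velocities $\pm1$ and act on $(s,y,z)$ as the value $0$ does. Optimality is preserved, the new components of every multiplier vanish, and the rest of the argument is unchanged. ∎

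It remains to see whether the continuity of a variation in $\varepsilon$ is needed. If sequences are admitted, no finite exceptional set suffices, nor even a nowhere dense one.

**Theorem 4.** *There is a $C^\infty$ system in $\mathbb R^3$, affine in a control $u\in[-1,1]$, that has an optimal trajectory with the following property. For every multiplier $a$ and every interval $J\subset[t_0,t_1]$ of positive length, there is a sequence of controls $w_k$, equal to $u$ outside $J$, such that $d(w_k,u)\to0$, $\Delta(w_k)\ne0$, and $a\cdot\Delta(w_k)/|\Delta(w_k)|$ has a positive limit.*

**Proof.** Choose points $\tau_k\in(0,1)$, $k\ge1$, so that those with even indices and those with odd indices are both dense. Choose $h_k>0$ with $h_{k+1}\le h_k/4$ and $[\tau_k-2h_k,\tau_k+2h_k]\subset(0,1)$. In the $(s,y)$-plane, let $\rho_k$ be the distance to $(\tau_k,h_k)$ divided by $h_k/2$. The discs $\rho_k\le1$ are pairwise disjoint and miss the axis $y=0$.

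Take smooth functions $\varphi,\chi\ge0$, supported in $(0,1/2)$ and $(1/2,1)$ respectively, with $\int\varphi=2$ and $\int\chi=1$. Put $C=4\max(\varphi+\chi)$ and

$$\varphi_k=\frac{2\delta_k}{h_k}\varphi(\rho_k),\qquad \chi_k=\frac{2\delta_k}{h_k}\chi(\rho_k).$$

Consider the system

$$\dot s=1+\sum_k(\varphi_k-\chi_k),\qquad \dot y=u,\qquad \dot z=\sum_k(-1)^k\varphi_k.$$

Let the numbers $\delta_k>0$ decrease so fast that both series converge uniformly with all derivatives, that $1/2\le\dot s\le3/2$, and that

$$\delta_k/h_k\to0,\qquad \sum_{j>k}\delta_j\le\frac{\delta_k}{8Ck}.$$

The control $u\equiv0$ leads from $0$ to $(1,0,0)$ in time $1$. For any trajectory from $0$, put $\gamma_k=\int\varphi_k\,dt$ and $\beta_k=\int\chi_k\,dt$. The trajectory spends time at most $2h_k$ in the $k$-th disc, so $\gamma_k,\beta_k\le C\delta_k$. If $\gamma_k>0$, it has crossed the ring $1/2\le\rho_k\le1$. Its speed in the plane is less than $2$, so in that case $\beta_k\ge\delta_k/2$.

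Suppose the trajectory reaches $(1,0,0)$ at time $T'$. Then

$$T'=1-\sum\gamma_j+\sum\beta_j,\qquad \sum(-1)^j\gamma_j=0.$$

If all the $\gamma_j$ vanish, then $T'\ge1$. Otherwise let $k$ be the least index with $\gamma_k>0$. The second equality gives $\gamma_k\le\sum_{j>k}\gamma_j$, whence $\sum\gamma_j\le\delta_k/4<\beta_k$ and $T'>1$. Thus $u\equiv0$ is optimal.

Let $w_k$ equal $1$ on $[\tau_k-2h_k,\tau_k-h_k)$, $-1$ on $[\tau_k+h_k,\tau_k+2h_k)$, and $0$ elsewhere. Its trajectory avoids the discs with indices below $k$, and those with indices above $k$ contribute $o(\delta_k)$. In particular $s-t=O(\delta_k)=o(h_k)$. So for large $k$ it crosses the $k$-th disc along a diameter, with speed $1+o(1)$. Hence

$$\Delta(w_k)=\delta_k\,\big(2,\;0,\;4(-1)^k\big)+o(\delta_k),\qquad d(w_k,u)=O(h_k).$$

Every multiplier has $a_y=0$ and $a_s\ge0$, so $2a_s+4|a_z|>0$. It remains to take a subsequence of the appropriate parity whose alterations lie in $J$. ∎

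Several devices used above are borrowed. Proving a selection theorem by labelling a triangulation follows Aharoni and Haxell ⁽⁹⁾. When the supports are single points, Lemma 2 is akin to Bárány's colourful Carathéodory theorem ⁽¹⁰⁾; for general intervals it was suggested by the shellability of interval orders ⁽¹¹⁾. The piercing of intervals in Theorem 2 is Gallai's classical argument, and the spreading of needles over many cells is the usual approximation of sliding regimes. The idea of two variations that compete for the same instant is due to Bianchini and Kawski ⁽²⁾.

## REFERENCES CITED

1. V. G. Boltyanskii, The maximum principle in the theory of optimal processes, *Dokl. Akad. Nauk SSSR*, **119**, No. 6 (1958).
2. R. M. Bianchini, M. Kawski, Needle variations that cannot be summed, *SIAM J. Control Optim.*, **42**, 218 (2003).
3. A. J. Krener, The high order maximal principle and its application to singular extremals, *SIAM J. Control Optim.*, **15**, 256 (1977).
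4. H. W. Knobloch, *Higher Order Necessary Conditions in Optimal Control Theory*, Springer (1981).
5. F. Angrisani, F. Rampazzo, Higher order necessary conditions for optimal controls not ranging in the interior, arXiv:2505.00790 (2025).
6. A. Bressan, A high order test for optimality of bang-bang controls, *SIAM J. Control Optim.*, **23**, 38 (1985).
7. A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer (2004), Ch. 20.
8. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer (2000).
9. R. Aharoni, P. Haxell, Hall's theorem for hypergraphs, *J. Graph Theory*, **35**, 83 (2000).
10. I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.*, **40**, 141 (1982).
11. L. J. Billera, A. N. Myers, Shellability of interval orders, *Order*, **15**, 113 (1998).
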